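# A short proof that uniquely best risk unbiased predictors are almost equivariant

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou and Nayak (2015) showed that in an invariant prediction problem, where the available predictions and the loss may vary with the data, a uniquely best risk unbiased predictor is almost equivariant. We derive this theorem from one identity and one inequality. The identity comes from conditioning the definition of loss invariance on the data, and it accounts for risk and risk unbiasedness at once. No composition law for the transformations of decisions is needed, and the decisions need not be identifiable from their losses. We also clarify the meaning of the theorem when the support of the data depends on the parameter.

**Keywords** Almost equivariant · Conditional expectation · Loss invariance · Risk unbiased · Transformation group

## 1 Introduction

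Suppose $X$ is observed, $Y$ is to be predicted, and the distribution of $(X,Y)$ is known up to a parameter $\theta$. Risk unbiasedness and equivariance are two ways of restricting the predictors under comparison, and it is natural to ask when they agree. For standard decision problems, Lehmann (1951) proved that a uniquely best risk unbiased rule is almost equivariant. Takada (1981) related best unbiased and best invariant predictors in location and scale families. Nayak and Qin (2010) formulated risk unbiasedness for general prediction problems, and Zhou and Nayak (2015, Theorems 3 and 4) extended Lehmann's result to that setting. Theirs is the only proof of the general result that we know.

Their proof has four stages. It establishes a composition law for the transformations of decisions, using an identifiability assumption. From this it obtains the risk of a transformed predictor. A separate calculation with double integrals shows that risk unbiasedness is preserved, and an appeal to uniqueness finishes the argument.

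This paper removes the first stage and replaces the next two by a single conditioning step. The last stage is Lehmann's idea, and we claim no novelty for it. The way we transform a predictor is also the classical one for decision rules (see Lehmann 1959, Chap. 1).

Section 2 gives the definitions. Section 3 contains the whole proof, which relies on no earlier result beyond elementary properties of conditional expectation. Section 4 gives two examples concerning parameter dependent supports, and Sect. 5 compares the two proofs. Throughout, all maps are taken to be measurable and all expectations to exist, possibly with infinite values.

## 2 Invariant prediction problems

### 2.1 Transformations and equivariance

Let $Z=(X,Y)$ have sample space $\mathcal Z$ and distribution $P_\theta$, $\theta\in\Theta$, where $\theta$ is identifiable. Let $\mathcal X$ be the set of first coordinates of points of $\mathcal Z$, and let $f(x|\theta)$ be the density of $X$ with respect to a sigma-finite measure $\mu$. "Almost all $x$" means all $x$ outside a set having probability zero under every $\theta$.

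A predictor $\delta$ selects a decision $\delta(x)$ from a set $\mathcal D_x$. The loss is $L(d,z,\theta)$, where $z=(x,y)$, and the risk is $R(\delta,\theta)=E_\theta L(\delta(X),Z,\theta)$.

Let $G$ be a group of 1-1 transformations of $\mathcal Z$ onto itself, each of the form $g(x,y)=(h_g(x),k_g(x,y))$. We write $gx$ for $h_g(x)$. The next two definitions are those of Zhou and Nayak (2015).

**Definition 1** The problem is invariant under $G$ if the following hold for each $g\in G$.

(i) For every $\theta$ there is a parameter value $g\theta$ such that $Z\sim P_\theta$ implies $gZ\sim P_{g\theta}$.

(ii) There are maps $\varphi_{g|x}:\mathcal D_x\to\mathcal D_{gx}$ such that

$$
L(\varphi_{g|x}(d),gz,g\theta)=L(d,z,\theta)\quad\text{for all } z=(x,y)\in\mathcal Z,\ d\in\mathcal D_x,\ \theta\in\Theta. \tag{1}
$$

The maps $x\mapsto gx$ and $\theta\mapsto g\theta$ are bijections, since $g^{-1}$ supplies their inverses.

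**Definition 2** A predictor $\delta$ is almost equivariant if, for each $g\in G$, we have $\delta(gx)=\varphi_{g|x}(\delta(x))$ for almost all $x$.

For any predictor $\delta$ and any $g\in G$, define the predictor $\delta^g$ by

$$
\delta^g(gx)=\varphi_{g|x}(\delta(x)),\quad x\in\mathcal X. \tag{2}
$$

### 2.2 Risk unbiasedness

For $\tau\in\Theta$, let $P_\tau(\cdot|x)$ be the conditional distribution of $Y$ given $X=x$, and put

$$
L_1(d,x,\tau)=\int L(d,(x,y),\tau)\,P_\tau(\mathrm dy|x),\qquad
R(\delta;\theta,\tau)=E_\theta L_1(\delta(X),X,\tau).
$$

Thus $R(\delta;\theta,\theta)=R(\delta,\theta)$. The following notion is due to Nayak and Qin (2010), and we state it as in Zhou and Nayak (2015, Definition 5).

**Definition 3** A predictor $\delta$ is risk unbiased if

$$
R(\delta;\theta,\theta)\le R(\delta;\theta,\tau)\quad\text{for all }\theta,\tau\in\Theta. \tag{3}
$$

We call a risk unbiased predictor *best* if it minimizes the risk at every $\theta$ among all risk unbiased predictors. It is *uniquely best* if every best one agrees with it for almost all $x$.

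**Remark 1** If the densities $f(x|\theta)$ have a common support, Definition 3 is unambiguous and this remark can be skipped. Otherwise, (3) involves $P_\tau(\cdot|x)$ at points where $f(x|\tau)=0$, and $P_\tau$ does not determine it there. The distributions assigned at those points are then part of the model, and invariance of the model is understood to include them. That is, for all $g$ and $\tau$, and almost all $x$ with $f(x|\tau)=0$,

$$
Y\sim P_\tau(\cdot|x)\ \Rightarrow\ k_g(x,Y)\sim P_{g\tau}(\cdot|gx). \tag{4}
$$

Zhou and Nayak (2015) use invariance in this sense: the proof of their Theorem 3(ii) invokes (4) for data generated under an arbitrary $\theta$. Example 2 below shows that the theorem is false if arbitrary assignments are allowed. Remark 3 covers the readings of Definition 3 that single out no assignment.

## 3 Equivariance of best risk unbiased predictors

**Theorem 1** *In a prediction problem invariant under $G$, every predictor $\delta$ satisfies*

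$$
R(\delta^g;g\theta,g\tau)=R(\delta;\theta,\tau)\quad\text{for all } g\in G \text{ and } \theta,\tau\in\Theta. \tag{5}
$$

*In particular, $R(\delta^g,g\theta)=R(\delta,\theta)$, and $\delta^g$ is risk unbiased whenever $\delta$ is.*

*Proof* By (1) and (2),

$$
L(\delta^g(gX),gZ,g\tau)=L(\delta(X),Z,\tau)\quad\text{identically on }\mathcal Z. \tag{6}
$$

Take conditional expectations given $X$ under $P_\tau$. Conditioning on $X$ is the same as conditioning on $gX$, which is the observed part of $gZ\sim P_{g\tau}$. Hence

$$
L_1(\delta^g(gx),gx,g\tau)=L_1(\delta(x),x,\tau) \tag{7}
$$

with $P_\tau$-probability one, that is, $\mu$-almost everywhere on $\{x:f(x|\tau)>0\}$. For almost all remaining $x$, (7) is the integral of (6) with respect to $P_\tau(\cdot|x)$, by (4).

Now average (7) under $P_\theta$. Since $gZ\sim P_{g\theta}$, the result is (5). Taking $\tau=\theta$ gives the assertion about risks. As $g$ maps $\Theta$ onto itself, (5) turns the inequalities (3) for $\delta$ into those for $\delta^g$. □

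**Theorem 2** (Zhou and Nayak 2015, Theorem 4) *In a prediction problem invariant under $G$, a uniquely best risk unbiased predictor $\delta$ is almost equivariant.*

*Proof* Fix $g\in G$. By Theorem 1, $\delta^g$ and $\delta^{g^{-1}}$ are risk unbiased, and since $\delta$ is best,

$$
R(\delta^g,g\theta)=R(\delta,\theta)\le R(\delta^{g^{-1}},\theta)=R(\delta,g\theta)\quad\text{for all }\theta\in\Theta.
$$

So $\delta^g$ is also best, and by uniqueness $\delta^g(X)=\delta(X)$ with probability one under every $P_{g\theta}$. Equivalently, $\delta(gX)=\delta^g(gX)=\varphi_{g|X}(\delta(X))$ with probability one under every $P_\theta$. □

**Remark 2** Theorem 1 contains both parts of Theorem 3 of Zhou and Nayak (2015), because their $\delta_g$ is our $\delta^{g^{-1}}$. Their displayed calculation for part (ii) changes the parameter in the conditional distribution but keeps the true parameter in the loss. This agrees with Definition 3 when the loss is free of the parameter, but in general it is a different criterion. Our proof applies to that criterion too: in the last argument of $L$, and nowhere else, replace $\tau$ by $\theta$ and $g\tau$ by $g\theta$.

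**Remark 3** Instead of fixing the conditional distributions, one could require (3) for every choice of them, or for at least one choice. Under either reading, Theorem 2 holds without (4).

To see this, take any choice $\{P_\tau(\cdot|x)\}$ and let $P'_{g\tau}(\cdot|gx)$ be the distribution of $k_g(x,Y)$ when $Y\sim P_\tau(\cdot|x)$. By Definition 1(i), this is another valid choice. The correspondence between choices is a bijection, with inverse given by $g^{-1}$. Integrating (6) gives (7), and hence (5), with the left side computed from the new choice and the right side from the old one. So risk unbiasedness is preserved under either reading. Ordinary risks do not depend on the choice, and the proof of Theorem 2 is unchanged. In particular, (4) is unnecessary whenever the joint distributions and the loss alone determine which predictors are risk unbiased.

## 4 Examples

The following examples concern Remark 1 and play no part in the proof.

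**Example 1** Suppose $Y$ is independent of $X$ given $\theta$, and $k_g$ depends only on $y$. If the marginal distribution of $Y$ is used as its conditional distribution at every $x$, then (4) follows from Definition 1(i), whatever the supports are. Taking $Y$ constant, we recover Lehmann's theorem for standard decision problems.

Next, suppose we predict the order statistic $Y=X_m$ from the first $r<m$ order statistics of an exponential sample with location $\alpha$ and scale $\sigma$. The support of the data depends on $\alpha$. The usual conditional distribution of $Y$ is that of $x_r+\sigma S$, where $S$ has a known distribution. It satisfies (4) under location-scale transformations, because $a(x_r+\sigma S)+b=(ax_r+b)+a\sigma S$.

**Example 2** Here we show that Theorem 2 can fail if conditional distributions are assigned in violation of (4). Let $\Theta=\mathcal D_x=\{-1,1\}$ and $\mathcal Z=\{-1,0,1\}\times\{-1,1\}$. Under $P_\theta$, let $Y=\theta$, and let $X$ equal $0$ or $\theta$ with probability $1/2$ each. With the loss $I(d\ne y)$, Definition 1 holds for the group generated by changing the signs of $x$, $y$, $\theta$ and $d$.

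The conditional distribution under $\tau$ is undetermined only at $x=-\tau$. Assign the point mass at $y=1$ there, for both values of $\tau$. Then $\min_d L_1(d,x,\tau)=0$ for all $x$ and $\tau$. Writing $a_x=I(\delta(x)=-1)$, we get

$$
\begin{aligned}
2R(\delta;1,1)&=a_0+a_1, & 2R(\delta;1,-1)&=1-a_0+a_1,\\
2R(\delta;-1,-1)&=2-a_0-a_{-1},\qquad & 2R(\delta;-1,1)&=a_0+a_{-1}.
\end{aligned}
$$

Thus $\delta$ is risk unbiased exactly when $a_0=0$ and $a_{-1}=1$. Its risks at $\theta=1$ and $\theta=-1$ are then $a_1/2$ and $1/2$, so $a_1=0$ gives a uniquely best risk unbiased predictor. However, equivariance at $x=0$ would require $\delta(0)=-\delta(0)$, which is impossible, and this point has probability $1/2$.

## 5 Discussion

Two changes account for the simplification. First, we define the transformed predictor by (2), so that (6) is just the definition of loss invariance. Zhou and Nayak (2015) reach the corresponding equation through the composition law for $\varphi_{g|x}$ in their Lemma 3, which requires decisions to be identifiable from their losses (their Assumption 3). We use neither, and Theorem 2 holds for any maps satisfying (1), whether or not they are invertible or compose consistently.

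Second, we condition the scalar identity (6) under one parameter value and average it under another. The risk identity and the preservation of risk unbiasedness then become the single statement (5), and no separate change of variables in double integrals is required. The side condition that $\min_d L_1(d,x,\theta)$ be free of $\theta$, which accompanies the definition of risk unbiasedness in their paper, is also not used.

As in the original proof, the exceptional null set in Theorem 2 may depend on $g$. Whether the predictor has an exactly equivariant version is a separate question, which we have not considered.
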